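\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sn}{\mathbb{S}^{n-1}}
\newcommand{\Sym}{\mathbb{S}^{[m,n]}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{\bf An adaptive gradient method for generalized tensor eigenpairs
with polynomial smoothed complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real eigenpairs of symmetric tensors are commonly computed by ascent methods on
the unit sphere. Yu, Yu, Xu and Song proved that their adaptive gradient (AG)
method converges linearly if its limit satisfies the second order sufficient
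condition. Their theorem, and later genericity results, give no polynomial bound
on the conditioning of the limit or on the time before the linear phase begins.
In this paper, the starting point of the AG method is produced by running the
same method along a random path of tensors that ends at the given one. For a
small random perturbation of an arbitrary tensor, we prove that, with any
prescribed probability less than one, the limit satisfies the second order
condition with an inverse polynomial margin. A real eigenvector is then obtained
to accuracy $\epsilon$ in a number of iterations polynomial in the dimension and
linear in $\log(1/\epsilon)$. For Z-eigenpairs of an $n$-dimensional Gaussian
tensor of fixed order, $O(n^4+n\log(1/\epsilon))$ iterations suffice.

{\bf Keywords:} Symmetric tensor, Generalized eigenpair, Gradient method, Linear
convergence, Smoothed analysis, Continuation.
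\end{abstract}

\section{Introduction}

Let $\Sym$, with $m,n\ge2$, be the space of real symmetric tensors
$\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. For $x\in\mathbb{R}^n$
write
\[
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\qquad \A x^m=x^T(\A x^{m-1}).
\]
We use the Frobenius norm $\|\A\|_F$ and the spectral norm
$\|\A\|=\max_{x\in\Sn}|\A x^m|\le\|\A\|_F$, where $\Sn$ is the Euclidean unit
sphere. A \textit{standard Gaussian tensor} is a standard normal vector of $\Sym$
for the Frobenius inner product. It is obtained by symmetrizing an array of
independent $N(0,1)$ entries.

Tensor eigenvalues go back to Qi \cite{Qi05} and Lim \cite{Lim05}. We follow the
general definition of Chang, Pearson and Zhang \cite{CPZ09}. Let $m$ be even and
let $\B\in\Sym$ be positive definite. A real pair $(\lambda,x)$ with $x\ne0$ is a
{\bf generalized eigenpair} of $(\A,\B)$ if
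\[
\A x^{m-1}=\lambda\B x^{m-1}.
\]
The choice $\B x^m=\|x\|^m$ gives Z-eigenpairs, and $\B x^m=\sum_ix_i^m$ gives
H-eigenpairs. Throughout, $\B$ is fixed and scaled so that, for a known number
$\beta$,
\begin{equation}\label{beta}
1\le\B x^m\le\beta\qquad(x\in\Sn).
\end{equation}

Such eigenpairs are needed in diffusion imaging \cite{QYW}, in tests of positive
definiteness \cite{NQW08} and in hypergraph theory \cite{LQY13}. The largest
eigenvalue is NP-hard to compute \cite{HL13}, so one usually looks for a locally
maximal one. This is the aim of the shifted power methods of Kolda and Mayo
\cite{KM11,KM14}, the subspace method of Hao, Cui and Dai \cite{HCD15}, and the
adaptive gradient (AG) method of Yu, Yu, Xu and Song \cite{YYXS}. The linear rate
in \cite{YYXS} is asymptotic and assumes that the limit is a nondegenerate local
maximizer.

Later work has treated this assumption in two ways. The \L ojasiewicz inequality
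gives convergence without it, at a rate that may be sublinear \cite{CQW16,HuLi18}.
Alternatively, the assumption can be shown to be generic: Hu and Li \cite{HuLi18}
obtained linear convergence of the higher order power method for almost all
tensors, and Hu \cite{Hu21} studied generic nondegeneracy of Z-eigenvectors. These
results do not give polynomial constants. A Gaussian tensor of order $m\ge3$ has
exponentially many local maximizers in expectation \cite{ABC13}, so a union bound
over all possible limits loses an exponential factor.

Bounds with explicit constants are available from smooth nonconvex optimization.
A gradient of norm $\epsilon$ is reached in $O(\epsilon^{-7/4})$ steps by a choice
of stepsizes alone \cite{HJ26}, and in $O(\epsilon^{-5/3}\log(1/\epsilon))$ steps
by an accelerated method \cite{CDHS17}; see \cite{CB20} for manifolds. The exponent
$5/3$ is optimal for deterministic dimension-free first order methods on smooth
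functions \cite{Zhou26}. All these bounds are exponential in the number of correct
digits. Homotopy methods avoid this for random inputs over the complex numbers,
both for polynomial systems \cite{BP09,BC11} and for tensor eigenpairs
\cite{Br15}, but their solutions need not be real. The results of Montanari and
Subag over the reals \cite{MS24} concern independent random equations, which the
eigenvector equations of a symmetric tensor are not. For $m\ge3$, we know of no
earlier method that is proved to find a real eigenpair of a Gaussian symmetric
tensor in time polynomial in $n$ and $\log(1/\epsilon)$.

In this paper we obtain such a bound for the AG method with a suitable starting
point. We work in the smoothed model of Spielman and Teng \cite{ST04}, in which an
arbitrary tensor is slightly perturbed at random. As in \cite{YYXS}, consider
\begin{equation}\label{problem}
\max\ f_\A(x)=\frac{\A x^m}{\B x^m}\quad\mbox{subject to}\quad x\in\Sn .
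\end{equation}
The gradient of the objective satisfies
\begin{equation}\label{gradient}
g_\A(x)=\frac{m}{\B x^m}\bigl(\A x^{m-1}-f_\A(x)\B x^{m-1}\bigr),
\qquad x^Tg_\A(x)=0 .
\end{equation}
Hence $g_\A(x)=0$ exactly when $(f_\A(x),x)$ is a generalized eigenpair. Let
$H_\A(x)=\nabla^2f_\A(x)$. Note that $f_\A$, $g_\A$ and $H_\A$ are linear in $\A$.
Along a great circle $z(t)$ of unit speed we have $z''=-z$, so (\ref{gradient})
gives
\begin{equation}\label{circle}
\frac{d^2}{dt^2}f_\A(z(t))=z'(t)^TH_\A(z(t))z'(t).
\end{equation}
Define the {\bf margin}
\begin{equation}\label{margin}
\mu_\A(x)=-\max\{u^TH_\A(x)u:\ u\in\Sn,\ u\perp x\}.
\end{equation}
The second order sufficient condition at an eigenvector $x^*$ is $\mu_\A(x^*)>0$.
In our main theorem it is part of the conclusion.

\begin{theorem}\label{thm:main}
Let $\Cc\in\Sym$ be arbitrary, $\sigma>0$ and $\eta\in(0,1)$. Let
$\A=\Cc+\sigma\W$, where $\W$ is a standard Gaussian tensor. Put
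\begin{equation}\label{nu}
\nu=\sqrt{mn}+\sqrt{2\log(8/\eta)},
\end{equation}
choose any number $R\ge\|\Cc\|+\sigma\nu$, and let $\kappa=R\nu/(\eta\sigma)$.
Algorithm 2 below finds a starting point $x_0$ in an expected number of at most
$c_1\beta^{17}\kappa^4$ AG iterations. With probability at least $1-\eta$, its
subsequent AG iterates $x_k$ converge to a generalized eigenvector $x^*$ of
$(\A,\B)$ with
\[
\mu_\A(x^*)\ge\frac{c_2\,\eta\sigma}{\beta^2\nu},
\]
and for all $k\ge0$,
\[
f_\A(x^*)-f_\A(x_{k+1})\le\theta\bigl(f_\A(x^*)-f_\A(x_k)\bigr),\qquad
\|x_k-x^*\|\le\theta^{k/2},
\]
where $\theta=1-c_2/(\beta^5\kappa)$. The constants $c_1,c_2>0$ depend only on $m$
and on the line search parameter $\rho$.
\end{theorem}

The probability refers to $\W$ and to the random choices of the algorithm.
Algorithm 2 uses $\Cc$ and $\sigma$. Theorem \ref{thm:blind} removes this
requirement, covers non-Gaussian perturbations, and certifies the starting point.

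Section 2 recalls the existing gradient methods and the facts we need about their
line search. Section 3 presents the random continuation and proves the convergence
theorems. Section 4 specializes them to Z-eigenpairs and H-eigenpairs, and
Section 5 concludes.

\section{Existing gradient methods for tensor eigenpairs}

\subsection{Shifted power methods}

The method of \cite{KM11} replaces $x$ by the normalization of
$\A x^{m-1}+\gamma x$. A large shift $\gamma$ makes this a short gradient step, and
so enforces ascent. The GEAP method \cite{KM14} handles a general $\B$ and computes
the shift from the current Hessian. Near a nondegenerate maximizer, the speed of
such iterations is governed by the ratio of the margin to the size of the Hessian.

\subsection{The adaptive gradient method}

The AG method \cite{YYXS} uses a curvilinear Armijo search in place of the shift.
We state it for a tensor $\E$, with $g_k=g_\E(x_k)$, and add a lower limit $a$ for
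the stepsize.

\noindent\rule{\textwidth}{1pt}
\underline{\textbf{Algorithm 1: AG method \cite{YYXS}}}\\
Input: $\E\in\Sym$, $x_0\in\Sn$, $\rho\in(0,1)$, $a>0$ and a tolerance $\tau$.
Let $k=0$.\\
\textbf{While} $\tau<\|g_k\|\le1/a$ \textbf{do}\\
\textbf{1:} Choose a trial stepsize $\alpha\in[a,1/\|g_k\|]$.\\
\textbf{2:} Halve $\alpha$ until
$x_k(\alpha)=\sqrt{1-\alpha^2\|g_k\|^2}\,x_k+\alpha g_k$ satisfies
\begin{equation}\label{armijo}
f_\E(x_k(\alpha))\ge f_\E(x_k)+\rho\alpha\|g_k\|^2 .
\end{equation}
\phantom{\textbf{2:}} If $\alpha$ drops below $a$, leave the while loop.\\
\textbf{3:} Set $x_{k+1}=x_k(\alpha)$ and increase $k$ by one.\\
\textbf{End while}. Return $\mathrm{AG}(\E,x_0)=x_k$.\\
\noindent\rule{\textwidth}{1pt}

The trial stepsize may be given by any fixed measurable rule that uses only the
data of the current call. One example is the constant $a$. Another is the rule
$\min\{1/\|g_k\|,\|x_k-x_{k-1}\|/\|g_k-g_{k-1}\|\}$ of \cite{YYXS}, replaced by $a$
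if it is smaller or if $k=0$. For the method without the limit $a$, it is shown in
\cite{YYXS} that $g_k\to0$, and that the values converge with asymptotic ratio at
most $1-c\,\mu_\E(x^*)$ when the margin of the limit is positive.

We need bounds on the derivatives. By (\ref{beta}), $|f_\E|\le\|\E\|$ on $\Sn$. By
polarization, the derivatives of order at most three of $\E x^m$ and $\B x^m$ at
unit vectors are bounded in operator norm by $\|\E\|$ and $\beta$, respectively,
times a constant depending only on $m$. Apply the quotient rule, and integrate
along the shorter arc from $x$ to $y$, whose length is at most $\frac\pi2\|x-y\|$.
This gives a constant $\Gamma=c_m\beta^3$, with $c_m\ge1$ depending only on $m$,
such that for all $\E\in\Sym$ and $x,y\in\Sn$,
\begin{equation}\label{bounds}
\begin{split}
\max\{\|g_\E(x)\|,\|H_\E(x)\|\}&\le\Gamma\|\E\|,\\
\max\{\|g_\E(x)-g_\E(y)\|,\|H_\E(x)-H_\E(y)\|\}&\le\Gamma\|\E\|\,\|x-y\| .
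\end{split}
\end{equation}

The next lemma is a quantitative form of the line search argument in \cite{YYXS}.

\begin{lemma}\label{lem:ls}
Let $L>0$ and $a=(1-\rho)/(3L)$.

(a) Every iteration of Algorithm 1 satisfies
\[
f_\E(x_{k+1})-f_\E(x_k)\ge
\max\Bigl\{\rho a\|g_k\|^2,\ \frac{\rho}{\sqrt2}\|g_k\|\,\|x_{k+1}-x_k\|\Bigr\}.
\]
In particular, the algorithm terminates if $\tau>0$.

(b) If $\Gamma\|\E\|\le L$, the algorithm can stop only at a point with
$\|g_k\|\le\tau$.
\end{lemma}

\noindent{\bf Proof.} Put $\ell=\alpha\|g_k\|\le1$. Since $g_k\perp x_k$, we have
$\|x_k(\alpha)-x_k\|^2=2-2\sqrt{1-\ell^2}\le2\ell^2$. Part (a) now follows from
(\ref{armijo}), from $\alpha\ge a$ and from the boundedness of $f_\E$.

In (b) we have $\|g_k\|\le L<1/(2a)$. Let $0<\alpha\le2a$. The point $x_k(\alpha)$
lies at arc length $t=\arcsin\ell\in[\ell,\pi\ell/2]$ from $x_k$ in the direction
$g_k$. By (\ref{circle}) and (\ref{bounds}),
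\[
f_\E(x_k(\alpha))-f_\E(x_k)\ge t\|g_k\|-\frac{Lt^2}{2}
\ge\Bigl(1-\frac{\pi^2L\alpha}{8}\Bigr)\alpha\|g_k\|^2\ge\rho\alpha\|g_k\|^2 .
\]
So a rejected stepsize exceeds $2a$, and halving never goes below $a$.
$\quad\Box$

\section{Gradient method with random continuation}

We join a random tensor to $\A$ by a stationary Gaussian chain with small
increments, and call Algorithm 1 after each increment. The analysis compares two
estimates of the ascent made in one call. If the increments have size $s$, the
average ascent is $O(s^2)$, because the first order change of the objective has
mean zero and the objective is bounded in expectation. If the current margin is
below $\delta$, however, the expected ascent is at least of order $s^2/\delta$.
Small margins must therefore be rare.

The ingredients have precedents. Paths of random problems are the basis of the
homotopy methods in \cite{BP09,BC11}. Over the complex numbers such a path misses
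the degenerate problems. Ours may cross them, and the tracked maximizer may vanish.
For matrices, the balance between the two estimates is that between confinement and
eigenvalue repulsion in Dyson's Brownian motion \cite{Dy62}. Huang and Sellke
\cite{HS25} follow local optima along correlated Gaussian landscapes in order to
prove hardness results. The fact that a random linear objective isolates the
\textit{global} optimum underlies the work of Beier and V\"ocking \cite{BV06}; here
we need a margin at the local optimum that the algorithm actually reaches.

Given $\sigma$, $\eta$ and $R\ge\sigma\nu$, with $\nu$ as in (\ref{nu}), define
\begin{equation}\label{par}
\begin{gathered}
\delta=\frac{\rho\eta\sigma}{2^{12}\beta^2\nu},\qquad L=2\Gamma R,\qquad
a=\frac{1-\rho}{3L},\qquad r=\frac{\delta}{8L},\qquad \tau=\frac{\delta r}{10},\\
s=\frac{8\beta\delta r}{\sigma},\qquad q=\sqrt{1-s^2},\qquad
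T=\Bigl\lceil\frac{R}{s^2\sigma\nu}\Bigr\rceil,\qquad
K=T+\frac{4R}{\rho a\tau^2}.
\end{gathered}
\end{equation}
Then $\delta\le\sigma/(2\beta)\le R\le L$, $r\le1/8$ and
$s=\beta\delta^2/(\sigma L)\le1/2$.

\noindent\rule{\textwidth}{1pt}
\underline{\textbf{Algorithm 2: AG method with random continuation}}\\
Input: $\A,\Cc\in\Sym$, numbers $\sigma,\eta,R,\rho$, and a fixed $\bar x\in\Sn$.
The other parameters are those of (\ref{par}).\\
\textbf{1:} Draw $J$ uniformly from $\{0,\ldots,T-1\}$ and set
$\W_J=(\A-\Cc)/\sigma$.\\
\textbf{2:} For $j=J,\ldots,1$, set $\W_{j-1}=q\W_j+s\Z_j'$, where the $\Z_j'$ are
independent standard Gaussian tensors.\\
\textbf{3:} Set $y_{-1}=\bar x$. For $j=0,\ldots,J$, set $\A_j=\Cc+\sigma\W_j$ and
$y_j=\mathrm{AG}(\A_j,y_{j-1})$. Put $y=y_J$.\\
\textbf{4:} Run Algorithm 1 on $\A$ from $x_0=y$, with tolerance $0$ and with trial
stepsizes in $[a,r/(2\|g_k\|)]$.\\
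\noindent\rule{\textwidth}{1pt}

Note that $\A_J=\A$. If $g_k=0$ occurs in Step 4, we continue the sequence as a
constant. We begin with two facts about Gaussian tensors.

\begin{lemma}\label{lem:gauss}
Let $\Z$ be a standard Gaussian tensor.

(a) $\Ex\|\Z\|\le\nu$ and $\Prob(\|\Z\|>\nu)\le\eta/4$.

(b) For orthogonal unit vectors $y$ and $u$, the variable $u^Tg_\Z(y)$ is centered
Gaussian with standard deviation at least $1/\beta$.
\end{lemma}

\noindent{\bf Proof.} (a) We use two standard results. If two centered Gaussian
processes satisfy $\Ex(X_x-X_y)^2\le\Ex(Y_x-Y_y)^2$ for all $x,y$, then
$\Ex\sup X\le\Ex\sup Y$ (the Sudakov--Fernique inequality \cite{Ver18}). A
$1$-Lipschitz function $F$ of a standard normal vector satisfies
$\mathrm{Var}\,F\le1$ and $\Prob(F>\Ex F+t)\le e^{-t^2/2}$ for $t\ge0$
\cite{BLM13}.

For unit vectors, $\Ex(\Z x^m-\Z y^m)^2=2-2(x^Ty)^m\le m\|x-y\|^2$. Compare with
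$Y_x=\sqrt m\,\zeta^Tx$, where $\zeta$ is standard normal in $\mathbb{R}^n$. It
follows that the two variables $F_\pm=\max_{x\in\Sn}(\pm\Z x^m)$ have a common mean
of at most $\sqrt{mn}$. Both are $1$-Lipschitz in $\Z$, and
$\|\Z\|=\max\{F_+,F_-\}$. This gives the tail bound, and also
\[
\Ex\|\Z\|\le\sqrt{mn}+\tfrac12\Ex|F_+-F_-|\le\sqrt{mn}+1\le\nu .
\]

(b) Let $\mathcal{U}$ be the symmetrization of $u\otimes y^{\otimes(m-1)}$. It is
the average of $m$ orthonormal tensors, each orthogonal to $y^{\otimes m}$. By
(\ref{gradient}),
\[
u^Tg_\Z(y)=\frac{m}{\B y^m}\langle\Z,\ \mathcal{U}-c\,y^{\otimes m}\rangle,
\qquad c=\frac{u^T\B y^{m-1}}{\B y^m}.
\]
The variance is at least $m^2\|\mathcal{U}\|_F^2/\beta^2=m/\beta^2$.
$\quad\Box$\\

The second lemma is deterministic. It says that, at a point of small margin, a
gradient component in the weakest direction forces a definite ascent. It is in the
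spirit of the estimates used to escape saddle points \cite{JGNKJ17}, but it also
covers flat directions and arbitrary stepsizes. Write
\[
U(y)=\{x\in\Sn:\|x-y\|\le r\}.
\]

\begin{lemma}\label{lem:escape}
Let $\Pp,\E\in\Sym$ satisfy $\|\Pp\|\le R$ and $\Gamma\|\E\|\le\delta/2$. Let
$y\in\Sn$ have $\mu_\Pp(y)<\delta$, and let $u$ attain the maximum in the
definition (\ref{margin}) of $\mu_\Pp(y)$. If $|u^Tg_{\Pp+\E}(y)|\ge2\delta r$, then
$y'=\mathrm{AG}(\Pp+\E,y)$ satisfies
\[
f_{\Pp+\E}(y')-f_{\Pp+\E}(y)\ge\rho\delta r^2/6 .
\]
\end{lemma}

\noindent{\bf Proof.} Both $\Pp$ and $\Pp+\E$ have norm at most $2R$, so
(\ref{bounds}) holds for them with the constant $L$. Replacing $u$ by $-u$ if
necessary, assume that $u^Tg_{\Pp+\E}(y)\ge2\delta r$. Put $H=H_\Pp(y)$ and
$h=-\mu_\Pp(y)>-\delta$. As $u$ is an eigenvector of the compression of $H$ to
$y^\perp$, we have $Hu=hu+(y^THu)y$. Hence, for $x\in U(y)$,
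\[
u^TH(x-y)=h\,u^Tx-\tfrac12(y^THu)\|x-y\|^2\ge h\,u^Tx-\tfrac12Lr^2 .
\]
Integrating $H_\Pp-H$ along the shorter arc from $y$ to $x$, of length
$d\le\pi r/2$, gives
\[
\|g_\Pp(x)-g_\Pp(y)-H(x-y)\|\le Ld^2/2\le\pi^2Lr^2/8 .
\]
Moreover $\|g_\E(x)-g_\E(y)\|\le\delta r/2$, and
$(\frac12+\frac{\pi^2}{8})Lr^2\le2Lr^2=\delta r/4$. If $u^Tx\ge0$, then
$h\,u^Tx\ge-\delta r$, because $u^Tx=u^T(x-y)\le r$. Altogether,
\begin{equation}\label{push}
u^Tg_{\Pp+\E}(x)\ge2\delta r-\delta r-\frac{\delta r}4-\frac{\delta r}2
=\frac{\delta r}4>\tau
\quad\mbox{if } x\in U(y),\ u^Tx\ge0 .
\end{equation}

Let $x_0=y,x_1,\ldots$ be the iterates of the call. We have $u^Tx_0=0$. Suppose that
$x_k\in U(y)$ and $u^Tx_k\ge0$. By (\ref{push}) and Lemma \ref{lem:ls}(b), another
step is taken, and
\[
u^Tx_{k+1}=\sqrt{1-\alpha^2\|g_k\|^2}\;u^Tx_k+\alpha\,u^Tg_k\ge0 .
\]
Since the call terminates, there is a first index $k_1$ with $x_{k_1}\notin U(y)$,
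and $\|g_k\|\ge\delta r/4$ for all $k<k_1$. By Lemma \ref{lem:ls}(a), the total
ascent is at least
\[
\frac{\rho}{\sqrt2}\cdot\frac{\delta r}4\sum_{k<k_1}\|x_{k+1}-x_k\|
\ge\frac{\rho\delta r^2}{4\sqrt2}\ge\frac{\rho\delta r^2}{6}. \quad\Box
\]

We can now prove the global result: the continuation ends at a point whose gradient
is small in comparison with its margin.

\begin{theorem}\label{thm:global}
Let $\A=\Cc+\sigma\W$ and $R$ be as in Theorem \ref{thm:main}. In Step 3 of
Algorithm 2, the number of calls plus the total number of AG iterations has
expectation at most $K$. With probability at least $1-\eta$,
\begin{equation}\label{good}
\|\A\|\le R,\qquad\|g_\A(y)\|\le\tau,\qquad\mu_\A(y)\ge\delta .
\end{equation}
\end{theorem}

\noindent{\bf Proof.} First, we reverse time. Let $\W_0,\Z_1,\ldots,\Z_T$ be
independent standard Gaussian tensors, also independent of $J$, and define
\begin{equation}\label{forward}
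\W_{j+1}=q\W_j+s\Z_{j+1},\qquad\A_j=\Cc+\sigma\W_j,\qquad
y_j=\mathrm{AG}(\A_j,y_{j-1}),
\end{equation}
with $y_{-1}=\bar x$. Given $J$, the tuple $(\W_0,\ldots,\W_J)$ is centered Gaussian,
with cross-covariance $q^{|i-j|}I$ between $\W_i$ and $\W_j$. This is true both in
(\ref{forward}) and in Algorithm 2. In both cases the calls with indices
$0,\ldots,J$ are the same function of this tuple. We may therefore work with
(\ref{forward}), taking $(\A,y)=(\A_J,y_J)$. Now every $\W_j$ is standard Gaussian,
and $\Z_{j+1}$ is independent of $(\W_j,y_j)$.

Second, we bound the total ascent from above. Let
$G_j=f_{\A_j}(y_j)-f_{\A_j}(y_{j-1})\ge0$ and
\[
\E_j=\A_{j+1}-\A_j=\sigma s\Z_{j+1}-\sigma(1-q)\W_j .
\]
Since $f$ is linear in the tensor,
\begin{equation}\label{telescope}
\sum_{j=0}^TG_j=f_{\A_T}(y_T)-f_{\A_0}(\bar x)-\sum_{j=0}^{T-1}f_{\E_j}(y_j).
\end{equation}
By independence, $\Ex f_{\Z_{j+1}}(y_j)=0$. Using $1-q\le s^2$ and Lemma
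\ref{lem:gauss}(a), we get
\begin{equation}\label{drift}
-\Ex f_{\E_j}(y_j)=\sigma(1-q)\,\Ex f_{\W_j}(y_j)\le s^2\sigma\nu .
\end{equation}
Also $\Ex\|\A_j\|\le R$, and $R\le Ts^2\sigma\nu\le2R$ by the choice of $T$. Hence
\begin{equation}\label{upper}
\sum_{j=0}^T\Ex G_j\le2R+Ts^2\sigma\nu\le\min\{4R,\ 3Ts^2\sigma\nu\}.
\end{equation}
By Lemma \ref{lem:ls}(a), each AG iteration contributes at least $\rho a\tau^2$ to
$\sum_jG_j$. There are $J+1\le T$ calls. This proves the first assertion.

Third, we bound the ascent from below on the event
\[
\Omega_j=\{\|\W_j\|\le\nu,\ \mu_{\A_j}(y_j)<\delta\},\qquad 0\le j<T.
\]
Condition on a value of $(\W_j,y_j)$ for which $\Omega_j$ holds. Then
$\|\A_j\|\le R$. Let $u$ attain the maximum that defines $\mu_{\A_j}(y_j)$. By Lemma
\ref{lem:gauss}(b), the variable $u^Tg_{\A_{j+1}}(y_j)$ is conditionally Gaussian,
with standard deviation at least $\sigma s/\beta=8\delta r$. Whatever its mean, it
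lies in $(-2\delta r,2\delta r)$ with probability at most $1/(2\sqrt{2\pi})<1/4$.
Furthermore $\|\Z_{j+1}\|\le\nu$ with probability at least $3/4$, and in that case
\[
\Gamma\|\E_j\|\le2\Gamma\sigma s\nu=\frac{\nu\beta\delta^2}{R}
\le\frac{\beta\delta^2}{\sigma}\le\frac\delta2 .
\]
So Lemma \ref{lem:escape} applies to $\Pp=\A_j$, $\E=\E_j$ and the point $y_j$ with
conditional probability at least $1/2$. Since $G_{j+1}\ge0$ always,
\begin{equation}\label{lower}
\Ex G_{j+1}\ge\frac{\rho\delta r^2}{12}\,\Prob(\Omega_j).
\end{equation}

Finally, (\ref{upper}), (\ref{lower}) and (\ref{par}) give
\[
\Prob(\Omega_J)=\frac1T\sum_{j=0}^{T-1}\Prob(\Omega_j)
\le\frac{36s^2\sigma\nu}{\rho\delta r^2}
=\frac{2304\,\beta^2\nu\delta}{\rho\sigma}=\frac{9\eta}{16}.
\]
Also $\Prob(\|\W_J\|>\nu)\le\eta/4$. Outside these two events we have $\|\A\|\le R$
and $\mu_\A(y)\ge\delta$, and Lemma \ref{lem:ls}(b) gives $\|g_\A(y)\|\le\tau$.
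$\quad\Box$\\

We turn to the linear rate. The following statement is a nonasymptotic version of
the local theorem of \cite{YYXS}, proved by the usual strong concavity argument. It
involves no randomness.

\begin{theorem}\label{thm:local}
Suppose that (\ref{good}) holds. Then the iterates of Step 4 of Algorithm 2 are well
defined and converge to a generalized eigenvector $x^*$ with
$\mu_\A(x^*)\ge\delta/2$. With $\theta_0=1-\rho a\delta$, for all $k\ge0$,
\[
f_\A(x^*)-f_\A(x_{k+1})\le\theta_0\bigl(f_\A(x^*)-f_\A(x_k)\bigr),\qquad
\|x_k-x^*\|\le\theta_0^{k/2}.
\]
\end{theorem}

\noindent{\bf Proof.} We drop the subscript $\A$ and write $U=U(y)$. Let $x\in U$ and
let $v\perp x$ be a unit vector. Write $v=v'+cy$ with $v'\perp y$. Then
$|c|=|v^T(y-x)|\le r$, and
\[
v^TH(x)v\le v^TH(y)v+Lr\le-\delta(1-c^2)+2L|c|+Lc^2+Lr
\le-\delta+4Lr=-\frac\delta2 .
\]
Thus $\mu\ge\delta/2$ on $U$. The cap $U$ is smaller than a hemisphere, so it
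contains the shorter arc between any two of its points. If this arc joins $x$ to $z$
and has length $d$, then (\ref{circle}) gives
\begin{equation}\label{concave}
f(z)\le f(x)+\|g(x)\|\,d-\frac\delta4d^2 .
\end{equation}
Taking $x=y$, we see that
\begin{equation}\label{inner}
z\in U,\ f(z)\ge f(y)\quad\Longrightarrow\quad\|z-y\|\le4\tau/\delta=2r/5 .
\end{equation}
A maximizer $x^*$ of $f$ on $U$ is therefore interior to $U$. So $g(x^*)=0$, and
$\mu(x^*)\ge\delta/2$.

Next we show that the iterates stay in $U$. Suppose that $x_k\in U$,
$f(x_k)\ge f(y)$ and $g_k\ne0$. By (\ref{inner}), $\|g_k\|\le\tau+2Lr/5\le Lr/2$. Hence
$r/(2\|g_k\|)\ge1/L>a$, and the interval of trial stepsizes is not empty. By Lemma
\ref{lem:ls}(b), a stepsize $\alpha\ge a$ is accepted. It satisfies
$\alpha\|g_k\|\le r/2$, so $\|x_{k+1}-x_k\|\le\arcsin(r/2)\le3r/5$. Together with
(\ref{inner}) this gives $x_{k+1}\in U$, and $f(x_{k+1})\ge f(y)$ by (\ref{armijo}).

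Put $e_k=f(x^*)-f(x_k)$. Applying (\ref{concave}) with $(x,z)=(x^*,x_k)$ and with
$(x,z)=(x_k,x^*)$, we obtain
\[
\frac\delta4\|x_k-x^*\|^2\le e_k\le\frac{\|g_k\|^2}{\delta}.
\]
By Lemma \ref{lem:ls}(a), $e_{k+1}\le e_k-\rho a\|g_k\|^2\le\theta_0e_k$. As
$e_0\le\tau^2/\delta$, it follows that
$\|x_k-x^*\|\le(2\tau/\delta)\theta_0^{k/2}\le\theta_0^{k/2}$. $\quad\Box$\\

\noindent{\bf Proof of Theorem \ref{thm:main}.} Combine Theorems \ref{thm:global} and
\ref{thm:local}. By (\ref{par}), $R/\delta=2^{12}\beta^2\kappa/\rho$,
$\tau=\delta^2/(80L)$ and $T\le2RL^3/\delta^4$. Hence, with constants depending only
on $m$ and $\rho$,
\[
K=O\Bigl(\frac{\Gamma^3R^4}{\delta^4}\Bigr)=O(\beta^{17}\kappa^4),\qquad
\rho a\delta=\frac{\rho^2(1-\rho)}{6\cdot2^{12}\,c_m\beta^5\kappa}. \quad\Box
\]

In the rest of this section we treat the case in which only $\A$ is given, and
nothing is known about how it was perturbed. The algorithm can then make its own
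center by adding a much smaller noise, and it can test (\ref{good}) directly. Let
$D=\binom{n+m-1}{m}$ be the dimension of $\Sym$.

\noindent\rule{\textwidth}{1pt}
\underline{\textbf{Algorithm 3: Random continuation with unknown distribution}}\\
Input: $\A\in\Sym$, $\rho\in(0,1)$ and a fixed $\bar x\in\Sn$.\\
\textbf{for} $i=1,2,\ldots$ \textbf{do}\\
\textbf{1:} Set $\sigma=\eta=2^{-i}$. Draw a standard Gaussian tensor $\Z^{(i)}$. Put
$\Cc=\A+\sigma\Z^{(i)}$ and $R=\|\Cc\|_F+\sigma(\nu+\sqrt D)$.\\
\textbf{2:} Run Steps 1--3 of Algorithm 2. Abandon the round if the number of calls
plus iterations exceeds $K/\eta$.\\
\textbf{3:} If $\|\A\|_F\le R$, $\|g_\A(y)\|\le\tau$ and $\mu_\A(y)\ge\delta$, leave
the loop and run Step 4 of Algorithm 2.\\
\textbf{End for}\\
\noindent\rule{\textwidth}{1pt}

\begin{theorem}\label{thm:blind}
(a) Whenever Algorithm 3 leaves the loop, the conclusions of Theorem
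\ref{thm:local} hold. For Lebesgue almost every $\A$, it leaves the loop with
probability one.

(b) Suppose that the entries $a_{i_1\cdots i_m}$ with $i_1\le\cdots\le i_m$ are
independent, that each has a density whose total variation on $\mathbb{R}$ is at most
$\phi$, and that $\Ex\|\A\|_F\le N$, where $\phi,N\ge1$. There is a polynomial
$Q=Q(n,\beta,\phi,N,1/p)$, depending only on $m$ and $\rho$, with the following
property. For every $p\in(0,1)$, with probability at least $1-p$, the loop ends after
at most $Q$ calls and AG iterations, and $\theta_0\le1-1/Q$. On this event, for every
$\epsilon\in(0,1)$, at most $\lceil2Q\log(1/\epsilon)\rceil$ further iterations give
$\|x_k-x^*\|\le\epsilon$.
\end{theorem}

\noindent{\bf Proof.} The test in Step 3 implies (\ref{good}), which gives the first
assertion of (a).

Let $\A$ be as in (b). Imagine that every round is executed, regardless of the
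earlier ones. Fix $i$ and write $\Z=\Z^{(i)}$. The outcome of round $i$ is a function
of the pair $(\Cc,\Z)$, which determines $\A=\Cc-\sigma\Z$, and of independent random
choices.

A density $w$ of total variation at most $\phi$ satisfies
$\int|w(t-h)-w(t)|\,dt\le\phi|h|$. Every entry of $\Z$ has variance at most one.
Conditioning on $\Z$ and summing over the $D$ independent entries of $\A$, we see
that the laws of $(\A+\sigma\Z,\Z)$ and $(\A,\Z)$ are within total variation distance
$\phi\sigma D/2$. At this cost in probability, we may thus assume that $\Cc$ and $\Z$
are independent.

Then, conditionally on $\Cc$, the input $\Cc-\sigma\Z$ follows the model of Theorem
\ref{thm:global}, and all the parameters are fixed. So (\ref{good}) fails with
probability at most $\eta$. By Markov's inequality, the round is abandoned with
probability at most $\eta$. By Gaussian concentration, $\|\Z\|_F>\nu+\sqrt D$ has
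probability at most $e^{-\nu^2/2}\le\eta$, and otherwise $\|\Cc-\sigma\Z\|_F\le R$.
Returning to the true law, we conclude that
\begin{equation}\label{round}
\Prob(\mbox{round $i$ fails})\le3\eta+\phi\sigma D/2\le4\phi D\,2^{-i}.
\end{equation}
In particular, the probability that all rounds fail is zero. Taking independent
standard normal entries and using Fubini's theorem completes (a).

Let $i_0$ be the least index with $4\phi D2^{-i_0}\le p/2$, so that
$2^{i_0}\le16\phi D/p$. By (\ref{round}), the loop ends by round $i_0$ with
probability at least $1-p/2$. By Markov's inequality,
\[
\|\A\|_F+\sum_{i\ge1}2^{-i}\|\Z^{(i)}\|_F\le\frac{2(N+\sqrt D)}{p}
\]
with probability at least $1-p/2$. When both events occur, the numbers $1/\sigma$,
$1/\eta$, $\nu$ and $R$ of every round $i\le i_0$ are bounded by a polynomial in
$n,\phi,N,1/p$, because $D\le n^m$. By the estimates in the proof of Theorem
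\ref{thm:main}, the sum of the budgets $K/\eta$ and the numbers $1/(\rho a\delta)$ are
then bounded by a polynomial in $n,\beta,\phi,N,1/p$. The last assertion follows from
Theorem \ref{thm:local}. $\quad\Box$\\

Part (b) covers an arbitrary tensor plus independent Gaussian or uniform noise of
size $\sigma_0\le1$ in each distinct entry, with $\phi=O(1/\sigma_0)$. A tail bound of
this form is the notion of polynomial smoothed complexity used in \cite{BV06}. For
fixed $m$ and the constant trial stepsize $a$, each iteration and each increment of
the chain costs $O(n^m)$ arithmetic operations and Gaussian samples. Testing the
margin is a semidefiniteness test for one matrix of order $n-1$. So the arithmetic
cost is polynomial as well.

\section{Two special cases}

In this section $m$, $\rho$ and $\eta$ are fixed, so $\nu=O(\sqrt n)$. The iteration
counts are consequences of Theorem \ref{thm:main}; no numerical experiments are
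reported.

\subsection{Computing Z-eigenpairs}

Here $\beta=1$. The order may also be odd: read $\B x^m$ as $\|x\|^m$ and
$\B x^{m-1}$ as $\|x\|^{m-2}x$. Then (\ref{gradient}) and (\ref{bounds}) remain true,
and the proofs are unchanged.

{\it Example 1} (Gaussian tensors). Take $\Cc=0$, $\sigma=1$ and $R=\nu$, so that
$\kappa=O(n)$. With probability at least $1-\eta$, Algorithm 2 finds a real unit
eigenvector to accuracy $\epsilon$, using an expected number of
\[
O\bigl(n^4+n\log(1/\epsilon)\bigr)
\]
iterations. This eigenvector is a strict local maximizer. Its margin is at least of
order $n^{-1/2}$, while its Hessian has norm $O(n^{1/2})$. The hardness results of
\cite{HS25} concern optima whose stability does not deteriorate with $n$, so they are
consistent with this bound.

{\it Example 2} (perturbation of an arbitrary tensor). Let $\|\Cc\|\le1$ and
$\sigma\le1/\nu$, and take $R=2$. Then $\kappa=O(\sqrt n/\sigma)$, and the iteration
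count is
\[
O\Bigl(\frac{n^2}{\sigma^4}+\frac{\sqrt n}{\sigma}\log\frac1\epsilon\Bigr).
\]

\subsection{Computing H-eigenpairs}

The form $\B x^m=n^{m/2-1}\sum_ix_i^m$ satisfies (\ref{beta}) with
$\beta=n^{m/2-1}$. The scaling changes the eigenvalues by this known factor and
leaves the eigenvectors unchanged. All the bounds of Theorems \ref{thm:main} and
\ref{thm:blind} are therefore polynomial in $n$.

{\it Example 3.} Let $m=4$ and let $\Cc$ be diagonal with $c_{iiii}=(i-1)/i$, as in
\cite[Example 5]{YYXS}. Then $f_\Cc$ is a linear function of the weights
$x_i^4/\sum_jx_j^4$, with distinct coefficients, so its only local maximizers are
$\pm e_n$. Near $e_n$ we have $f_\Cc(x)-f_\Cc(e_n)=O(\|x-e_n\|^4)$, so the margin is
zero. Thus a positive margin cannot be guaranteed for every tensor. Theorem
\ref{thm:main} nevertheless applies to $\Cc+\sigma\W$ for every $\sigma>0$, and gives
a margin at least of order $\sigma n^{-5/2}$.

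\section{Conclusion}

We have combined the AG method of \cite{YYXS} with a random continuation built from
the same gradient steps. For randomly perturbed tensors, the second order condition
then holds at the limit with an explicit margin, the linear rate holds from the first
step of the final run, and the total work is polynomial in $n$ and linear in
$\log(1/\epsilon)$. The eigenvalue obtained is locally maximal and need not be the
largest one. The exponents and constants have not been optimized. We do not know
whether the tail bound of Theorem \ref{thm:blind} can be replaced by a polynomial
bound on the expected running time, or whether the AG method started at a uniformly
random point, without continuation, has a similar guarantee.

\end{document}
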